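Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62L05, 62L15, 60G40

# THE EXACT COST OF AN UNKNOWN VARIANCE IN A GAUSSIAN ONE-ARMED BANDIT PROBLEM

We study a Gaussian one-armed bandit with unknown mean and variance when the data are processed in $K$ batches. It is known that the normalized Bayesian risk has the same limit as if the variance were given. We find the next term of its expansion. In the regular case, ignorance of the variance costs $(A_2+o(1))/K$, where $A_2$ is given by an explicit formula and is always positive. A corrected plug-in strategy attains this value. In the critical case, where the variance determines whether exploration should start at all, the cost has the larger order $K^{-3/4}$. We find its coefficient as well, in terms of one universal constant.

*Keywords: one-armed bandit; unknown variance; Bayesian risk; second-order asymptotics; optimal stopping; batch processing.*

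## Introduction

This article sharpens the limiting description obtained by Kolnogorov [1]; see [2, 3] for the earlier development of the model. Let us recall the setting. There are $N=MK$ data items, divided into $K$ batches of size $M$, and one of two actions is applied to each batch. The first action has known mean income, taken to be zero. The second gives independent normal incomes with unknown mean $m$ and unknown variance $D\in[\underline D,\overline D]$. The regret is the difference between $N\max(m,0)$ and the expected total income. The Bayesian risk $R_N$ is the least prior average of the regret. The second action is compulsory for the first $t_0K$ batches.

In [1] the mean has order $N^{-1/2}$ and $t_0>0$. Assuming that the risk function is smooth, Kolnogorov derives a differential equation for the limit of $r_K=(\overline DN)^{-1/2}R_N$. He concludes that this limit $r_\infty$ is the prior average of the limiting risks with known variance. He also proposes studying the terms of higher order, which should reflect the refinement of the variance estimate.

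The continuous problem with known variance goes back to Chernoff and Ray [4]. Rigorous first-order diffusion limits for bandits are given in [5–7]. In particular, Adusumilli [5] treats optimal risks in parametric and nonparametric models. These limits do not show the cost of estimating the variance. For a known variance, the correction of a stopping boundary for discrete time is due to Chernoff [8]; see also [9]. Dupuis and Wang [10] found the corresponding correction of the value for discounted stopping of a one-dimensional diffusion with known coefficients.

Let $r_K^0$ be the normalized Bayesian risk when the variance is disclosed before the control starts. For priors that depend smoothly on the variance, we prove that in the regular case, which includes every $t_0>0$,

$$r_K=r_\infty+\frac{A_1+A_2}{K}+o(K^{-1}),\qquad r_K-r_K^0=\frac{A_2}{K}+o(K^{-1}),\qquad A_2>0.$$

The term $A_1$ is the counterpart of the coefficient in [10]. Our contribution is the term $A_2$, with a lower bound over all strategies, and a second regime in which $r_K-r_K^0$ is asymptotically a constant times $K^{-3/4}$. No smoothness of the risk function is assumed.

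Section 1 states the two theorems, and Section 2 contains auxiliary results. The theorems are proved in Sections 3 and 4.

## 1. Invariant Description. Expansions of the Bayesian Risk

As in [1], put $m=\alpha(\overline D/N)^{1/2}$, $D=\beta\overline D$ and $\varepsilon=1/K$, where $|\alpha|\le c$ and $0<\beta_0\le\beta\le1$. Fix $t_0\in[0,1)$ and let $K\to\infty$ with $t_0K$ an integer. The normalized cumulative income of the second action is

$$X_t=\alpha t+\sqrt\beta\,W_t,$$

observed on the grid $\{0,\varepsilon,\dots,1\}$. Here $W$ is a Wiener process independent of $(\alpha,\beta)$.

For a grid point $t$, let $\mathcal F_t$ be generated by the observations up to $t$ and an independent randomizer. A *rule* is an $(\mathcal F_t)$-stopping time with grid values in $[t_0,1]$. The fraction of batches that any strategy gives to the second action is a rule, since the incomes of the first action serve only as randomization. Writing $x_\pm=\max(\pm x,0)$, we therefore have

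$$r_K=\inf_\tau r_K(\tau),\qquad r_K(\tau)=\mathbf E\alpha_+-\mathbf E(\alpha\tau). \tag{1}$$

The risk $r_K^0$ is defined in the same way, with $\beta$ added to $\mathcal F_t$.

Throughout, the prior has the form

$$f(\beta)\,\varrho(\alpha|\beta)\,\nu(d\alpha)\,d\beta. \tag{2}$$

Here $f$ is a continuous probability density on $[\beta_0,1]$, and $\nu$ is any finite measure on $[-c,c]$ that charges both $[-c,0)$ and $(0,c]$. The conditional density $\varrho$ is positive, and $\varrho$, $\partial_\beta\varrho$ are continuous on $[-c,c]\times[\beta_0,1]$. This requires more regularity in $\beta$ than [1], but it allows discrete priors for the mean.

Define

$$g_0(t,x,\beta)=\int e^{(\alpha x-\alpha^2t/2)/\beta}\varrho(\alpha|\beta)\,\nu(d\alpha),\qquad g=\beta\,\partial_xg_0,\qquad \mu=g/g_0. \tag{3}$$

Then $\mu$ is the posterior mean of $\alpha$ given $X_t=x$ and $\beta$. It satisfies $|\mu|\le c$ and $0<\partial_x\mu\le c^2/\beta_0$.

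Let $\mathcal G_t$ be generated by $\beta$, the randomizer and the whole path of $X$ up to $t$. Taking the supremum over $(\mathcal G_t)$-stopping times, put

$$V(t,x,\beta)=\sup_{t\le\tau\le1}\mathbf E\Big(\int_t^\tau\mu(v,X_v,\beta)\,dv\ \Big|\ X_t=x,\beta\Big), \tag{4}$$

$$r_\infty=\mathbf E\alpha_+-t_0\mathbf E\alpha-\mathbf EV(t_0,X_{t_0},\beta). \tag{5}$$

This is the limit described in [1]. Indeed, let $u=g_0V$. With $r$ and $g_1$ as in [1], the substitution $r=(1-t)g_1-\beta^{-1/2}e^{-x^2/(2t\beta)}f(\beta)u$ turns equation (31) there into $\min(u,-\partial_tu-\frac\beta2\partial_x^2u-g)=0$, which is the variational inequality for (4). It turns formula (32) there into (5).

By Lemma 1 below, the stopping region in (4) has the form $x\le b(t,\beta)$, and $b$ is differentiable almost everywhere. Denote

$$a(t,\beta)=-\mu(t,b(t,\beta),\beta),\qquad \theta=\inf\{t\ge t_0:X_t\le b(t,\beta)\}\wedge1.$$

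At a grid point $t=k\varepsilon>0$ we estimate $\beta$ by the projection $s_t$ onto $[\beta_0,1]$ of the normalized $s^2$-statistic

$$\hat s_t=\frac1t\Big(\sum_{i=1}^k(X_{i\varepsilon}-X_{(i-1)\varepsilon})^2-\frac{X_t^2}{k}\Big). \tag{6}$$

Let $H$ be the first ladder height of a standard Gaussian random walk. Then $\gamma=\mathbf EH^2/(2\mathbf EH)\approx0.5826$ is Chernoff's constant. Put

$$B_t=b(t,s_{t-\varepsilon})+\gamma\sqrt{\varepsilon s_{t-\varepsilon}}-\varepsilon^{7/12}t^{-2/3}. \tag{7}$$

The rule $\hat\tau$ stops at the first grid point $t\ge\max(t_0,2\varepsilon)$ with $X_t\le B_t$, and at $1$ if there is none. The last term in (7) prevents stopping on an unreliable early estimate.

**Theorem 1 (regular case).** *Let $t_0>0$, or let $t_0=0$ and $b(0,\beta)<0$ for all $\beta\in[\beta_0,1]$. Then*

$$r_K=r_\infty+\frac{A_1+A_2}{K}+o(K^{-1}),\qquad r_K^0=r_\infty+\frac{A_1}{K}+o(K^{-1}), \tag{8}$$

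*where*

$$A_1=\frac14\mathbf E\big[a(\theta,\beta);\,t_0<\theta<1\big],\qquad A_2=2\,\mathbf E\Big[\frac{\beta\,a(\theta,\beta)\,(\partial_\beta b(\theta,\beta))^2}{\theta};\,t_0<\theta<1\Big]. \tag{9}$$

*Both constants are finite and strictly positive. Moreover, $r_K(\hat\tau)=r_K+o(K^{-1})$.*

The second theorem uses a stopping problem that does not depend on the prior. One observes $W_v$ and $Y_v=hv+W'_v$ for $v\ge0$, where $W,W'$ are independent Wiener processes and $h$ is unknown. Taking the infimum over randomized stopping times $T$ of $(W,Y)$, put

$$\kappa_n=\inf_T\int_{-n}^n\mathbf E_h\Big[(h+W_T)_+^2\,\mathrm I(T\le n^2)+\int_0^{T\wedge n^2}\mathrm I(h+W_v<0)\,dv\Big]dh. \tag{10}$$

This sequence is nondecreasing. Let $\kappa=\lim\kappa_n$.

**Theorem 2 (critical case).** *Let $t_0=0$. Suppose that the zeros of $b(0,\cdot)$ form a nonempty finite set $\{\beta_j\}\subset(\beta_0,1)$, and that the derivatives $d_j=\partial_\beta b(0,\beta_j)$ exist and are nonzero. Then $0<\kappa<\infty$ and*

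$$r_K=r_\infty+\frac{\kappa\sum_jc_j}{K^{3/4}}+o(K^{-3/4}),\qquad c_j=2^{3/4}f(\beta_j)\,a(0,\beta_j)\,\beta_j^{5/4}|d_j|^{1/2}, \tag{11}$$

*whereas $r_K^0=r_\infty+O(K^{-1})$. Moreover, $r_K(\hat\tau)=r_\infty+O(K^{-3/4})$.*

**Remark 1.** If $t_0=0$ and $b(0,\cdot)\ge0$, immediate stopping is optimal and $r_K=r_\infty$. This case and the two theorems cover almost all priors (2), in the following sense. Multiplying $\varrho$ by $e^{\lambda\alpha}$ and renormalizing replaces $b$ by $b-\lambda\beta$. The function $b(0,\beta)/\beta$ is Lipschitz, so the image of its critical points and points of nondifferentiability has measure zero. Hence one of the three cases holds for almost every $\lambda$.

The critical case holds for almost every $\lambda$ in the range of $b(0,\beta)/\beta$. It occurs even when $\alpha$ and $\beta$ are independent. Indeed, for each $\lambda$ we then have $V(0,0,\beta)\to\mathbf E\alpha_+>0$ as $\beta\to0$. Thus $b(0,\beta)/\beta\to-\infty$, and the range is a nondegenerate interval when $\beta_0$ is small.

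## 2. Auxiliary Results

The letter $C$ denotes constants independent of $\varepsilon$. The norms $\|\cdot\|_p$, $p\ge2$, are taken for fixed $(\alpha,\beta)$, and their bounds are uniform in $(\alpha,\beta)$.

We start with the boundary. The proof uses the description of the optimal threshold by a ratio of expected income to expected duration, an idea of Bradt, Johnson and Karlin [11]. Lipschitz stopping boundaries are studied in general in [12].

**Lemma 1.** *(a) There is a function $b$, Lipschitz in $(\sqrt{1-t},\beta)$, such that for $t<1$ we have $V>0$ exactly when $x>b(t,\beta)$. At almost every point $P=(t,\beta)$,*

$$b(P')-b(P'')=\nabla b(P)(P'-P'')+o(|P'-P''|)\quad\text{as }P',P''\to P.$$

*(b) As $t\to1$, $b(t,\beta)=b(1,\beta)-\gamma_0\sqrt{\beta(1-t)}+o(\sqrt{1-t})$, where $\gamma_0>0$ is an absolute constant.*

*(c) We have $a(t,\beta)>0$ for $t<1$. With $z=x-b(t,\beta)$, the bound $V\le Cz_+^2$ holds everywhere. For $t\le1-\delta$,*

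$$\big|V-a(t,\beta)\beta^{-1}z_+^2\big|\le C_\delta|z|^3,\qquad V\ge C_\delta^{-1}\min(z_+^2,1). \tag{12}$$

**Proof.** (a) For a stopping time $\sigma\le1$ of $W$ with $\mathbf E\sigma>0$, define a probability measure $m_\sigma$ by

$$\int\varphi\,dm_\sigma=\frac1{\mathbf E\sigma}\,\mathbf E\int_0^\sigma\varphi(v,W_v)\,dv.$$

Given $\lambda$, let $j=1+\lambda^2/2$ and $F=e^{j(1-v)}(\cosh\lambda w-1)$. Then $F\ge0$, $F(0,0)=0$ and $(\partial_v+\frac12\partial_w^2)F\le je^j-\cosh\lambda w$. By Itô's formula,

$$\sup_\sigma\int\cosh(\lambda w)\,dm_\sigma\le je^j. \tag{13}$$

Put $\ell=\sqrt{1-t}$ and

$$\Phi_\sigma(\ell,x,\beta)=\int g\big(1-\ell^2(1-v),\,x+\ell\sqrt\beta\,w,\,\beta\big)\,m_\sigma(dv,dw).$$

Passing in (4) to the measure under which $X$ has no drift, and rescaling time, gives

$$u(t,x,\beta)=\ell^2\sup_\sigma\big(\mathbf E\sigma\cdot\Phi_\sigma(\ell,x,\beta)\big)_+. \tag{14}$$

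The function $g$ and its first derivatives are continuous and bounded by $Ce^{C|x|}$. Also $\partial_xg\ge1/C$ everywhere, because $\nu$ charges both signs. By (13), the functions $\Phi_\sigma$ and their first derivatives are uniformly bounded and equicontinuous on compact sets, and $\partial_x\Phi_\sigma\ge1/C$. Hence $\Phi_\sigma$ has a unique zero $x=b_\sigma(\ell,\beta)$. By the implicit function theorem, the family $\{b_\sigma\}$ is precompact in $C^1([0,1]\times[\beta_0,1])$. By (14), the first assertion holds with $b=\inf_\sigma b_\sigma$.

By Rademacher's theorem, $b$ is differentiable at almost every interior point $P$. Every function in the closure of the family that touches $b$ at such a point has gradient $\nabla b(P)$ there. Choose a function in this closure touching $b$ at $P''$. As $P''\to P$, all limit points of these functions touch $b$ at $P$. This gives the inequality $\le$ in the second assertion. Exchanging $P'$ and $P''$ gives the reverse inequality.

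(b) The value $b_\sigma(0,\beta)$ does not depend on $\sigma$, and $\partial_\ell b_\sigma(0,\beta)=-\sqrt\beta\int w\,dm_\sigma$. Equicontinuity of the derivatives gives (b) with $\gamma_0=\sup_\sigma\int w\,dm_\sigma$. To see that $\gamma_0>0$, take $\sigma=1/2$ if $W_{1/2}<0$ and $\sigma=1$ otherwise.

(c) Suppose that $\mu(t,x,\beta)\ge0$. Stop at the midpoint of $[t,1]$ if $\mu$ is negative there, and otherwise stop at $1$. The posterior mean is a martingale, so the expected gain is positive. Hence $a>0$.

By (14), $u$ is continuous. We use two standard facts [13, Sections 2 and 7]: the first entry into $\{u=0\}$ is optimal, and $u$ is a classical solution of $\partial_tu+\frac\beta2\partial_x^2u+g=0$ in $\{u>0\}$.

Let $0<z\le1$, and let $\sigma$ be this optimal time in (14). By (a), $b(t+\ell^2v,\beta)\ge b(t,\beta)-C\ell v$. So $\sigma$ does not exceed the first zero of $z/(\ell\sqrt\beta)+W_v+Cv$. The first-passage formula for a linear boundary gives $\mathbf P(\sigma>v)\le Cz/(\ell\sqrt v)$, whence $\mathbf E\sigma\le Cz/\ell$. Also $0<\Phi_\sigma\le Cz$, because $b_\sigma\ge b$. Thus $V\le Cz^2$. For $z>1$ this bound follows from $V\le c$.

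With $\sigma$ fixed, $\ell^2\,\mathbf E\sigma\,\Phi_\sigma$ touches $u$ from below at $(t,x)$, so their first derivatives agree there. Hence

$$|\partial_tu|+|\partial_xu|\le C_\delta z\qquad(t\le1-\delta).$$

The differential equation now gives $\frac\beta2\partial_x^2u=-g(t,b,\beta)+O(z)$. Integrating twice and dividing by $g_0$ proves the first part of (12) for $z\le1$. For $z>1$ it is trivial.

The second part of (12) follows from the first for small $z$. It follows from continuity and positivity for intermediate $z$, and from $V\ge(1-t)\mu$ for large $z$. □

Write $Z_t=X_t-b(t,\beta)$, and let $V_t$, $\mu_t$ be the values of $V$, $\mu$ at $(t,X_t,\beta)$. Define

$$O_t=\int_{t_0}^t|\mu_v|\,\mathrm I(Z_v\le0)\,dv,\qquad \Lambda_t=V_t+O_t.$$

The term $V_t$ measures the loss from stopping too early, and $O_t$ the loss from stopping too late.

**Lemma 2.** *The process $\Lambda_t+\int_{t_0}^t\mu_v\,dv$ is a bounded $(\mathcal G_t)$-martingale. For every rule, with or without knowledge of $\beta$,*

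$$r_K(\tau)-r_\infty=\mathbf E\Lambda_\tau. \tag{15}$$

**Proof.** In the filtration $(\mathcal G_t)$ the drift of $X$ is $\mu_t$. By the proof of Lemma 1, for $t<1$ the function $V$ is $C^1$ in $(t,x)$ and has a locally bounded weak derivative $\partial_x^2V$. Almost everywhere,

$$\partial_tV+\mu\,\partial_xV+\tfrac\beta2\partial_x^2V=-\mu\,\mathrm I(x>b).$$

Apply Itô's formula with generalized derivatives [14, Section 2.10], and note that $\mu\le0$ for $x\le b$. This proves the first assertion, which extends to $t=1$ because $V\le c(1-t)$. Since $\mathbf E\alpha(\tau-t_0)=\mathbf E\int_{t_0}^\tau\mu_v\,dv$, optional stopping gives (15). □

For a standard normal variable $\mathcal N$ and $x,y\ge0$, we have $\mathbf P(\mathcal N>y+x)\le e^{-x^2/2}\mathbf P(\mathcal N>y)$. Consequently,

$$\mathbf E(\mathcal N-y)_+^p\le C_p\,\mathbf P(\mathcal N>y),\qquad y\ge0. \tag{16}$$

The next lemma is a form of Chernoff's correction [8]. Let $S_j$ be a standard Gaussian random walk, and put

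$$T_y=\min\{j\ge0:y+S_j\le\gamma\},\qquad q(y)=y^2-\mathbf E(y+S_{T_y})^2.$$

**Lemma 3.** *We have $q(y)=0$ for $y\le\gamma$, and $0\le q(y)\le y_+^2\le q(y)+C$ for all $y$. As $y\to\infty$, $y^2-q(y)\to1/4$. For every stopping time $T$ and every integer $n\ge1$,*

$$\mathbf E[q(y+S_n);\,T>n]\le q(y)+\mathbf E(T\wedge n), \tag{17}$$

*with equality for $T=T_y$.*

**Proof.** By (16), $H$ has all moments, and the overshoots below $\gamma$ have moments bounded uniformly in $y>\gamma$. Apply the identity $\mathbf E(y-H)^2-y^2=-2(y-\gamma)\mathbf EH$ along the successive descending ladder heights $H_i$. This gives

$$q(y)=2\,\mathbf EH\sum_{i\ge0}\mathbf E(y-\gamma-H_1-\dots-H_i)_+.$$

So $q$ is nonnegative, continuous and nondecreasing, and the stated bounds follow.

The Markov property gives $\mathbf Eq(y+S_1)=q(y)+1$ for $y>\gamma$. By continuity this also holds at $y=\gamma$. By monotonicity, $\mathbf Eq(y+S_1)\le1$ for $y<\gamma$. Optional stopping proves (17) and the case of equality.

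By the renewal theorem, the overshoot converges in law as $y\to\infty$ to a variable $R$ with density $\mathbf P(H>x)/\mathbf EH$ and mean $\gamma$. Thus $y^2-q(y)\to\operatorname{Var}R$. The Wiener–Hopf factorization [15, Chapter XVIII] reads $|1-\mathbf Ee^{i\lambda H}|^2=1-e^{-\lambda^2/2}$. Hence $|\mathbf Ee^{i\lambda R}|^2$ is proportional to $(1-e^{-\lambda^2/2})/\lambda^2$, and so equals $1-\lambda^2/4+o(\lambda^2)$. Therefore $\operatorname{Var}R=1/4$. □

We now turn to the estimate (6). By Helmert's transformation, $k\hat s_{k\varepsilon}/\beta=\sum_{i=2}^k\mathcal N_i^2$ for all $k$, with independent standard normal $\mathcal N_i$. Doob's inequality for the reversed martingale of averages gives

$$\Big\|\max_{t\ge t'}|s_t-\beta|\Big\|_p\le C_p\sqrt{\varepsilon/t'}. \tag{18}$$

**Lemma 4.** *Let $Q$ be a compact subset of $(0,1)\times\{\beta\in(\beta_0,1):f(\beta)>0\}$. Uniformly for $(t,s_t)\in Q$ and bounded $X_t$, the density of $\xi=(\beta-s_t)/\sqrt\varepsilon$ given $\mathcal F_t$ is at most $Ce^{-\xi^2/C}$. It differs by $o(1)$ from the centered normal density with variance $2s_t^2/t$.*

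**Proof.** Here $s=s_t=\hat s_t$. The posterior density of $\beta$ is proportional to

$$f(\beta)\,g_0(t,X_t,\beta)\,e^{-X_t^2/(2t\beta)}\,e^{-t\psi(\beta)/(2\varepsilon)},\qquad \psi(\beta)=\ln(\beta/s)+s/\beta-1.$$

The product of the first three factors is bounded and equicontinuous, and it is bounded away from zero at $\beta=s$. On $[\beta_0,1]$ we have $\psi\ge(\beta-s)^2/C$ and $\psi=(\beta-s)^2/(2s^2)+O(|\beta-s|^3)$. Substitute $\beta=s+\sqrt\varepsilon\,\xi$ and use dominated convergence. □

**Lemma 5.** *Let $t'\in[t_0,1]$, and let $t''$ be the first grid point not less than $t'$. Let $B_t$ be arbitrary thresholds determined by $\beta$ and $\mathcal F_{t-\varepsilon}$. Let $\tau$ be the first grid point $t\ge t'$ with $X_t\le B_t$, or $1$ if there is none. Put $e_t=B_t-b(t,\beta)$ and $e=\max_{t\ge t'}|e_t|$. The following hold with constants independent of the thresholds and of $t'$.*

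*(a) There is $\Delta\ge0$ with $\|\Delta\|_p\le C_p\sqrt\varepsilon$ such that, on $\{\tau>t''\}$, $\min_{[t'',\tau]}Z\ge\min_{t\ge t'}e_t-\Delta$.*

*(b) $\|V_\tau+O_\tau-O_{t'}\|_p\le C_p(\varepsilon+\|e\|_{2p}^2)$.*

**Proof.** (a) For a grid point $t>t''$, put $B'=\min(B_{t-\varepsilon},B_t)$ and

$$\Delta_t=\mathrm I(\tau\ge t)\max_{t-\varepsilon\le v\le t}(B'-X_v-2c\varepsilon)_+.$$

On $\{\tau\ge t\}$ we have $y=X_{t-\varepsilon}-B'>0$. Condition on the past up to $t-\varepsilon$. By the reflection principle and (16), the conditional mean of $\Delta_t^p$ on this event is at most

$$C_p\varepsilon^{p/2}\,\mathbf P\big(\sqrt{\beta\varepsilon}\,\mathcal N>y+c\varepsilon\big).$$

The last probability does not exceed the conditional probability of $\{\tau=t\}$. Summing over $t$ gives $\|\max_t\Delta_t\|_p\le C_p\sqrt\varepsilon$. Since $b$ is Hölder in $t$ with exponent $1/2$, we can take $\Delta=\max_t\Delta_t+C\sqrt\varepsilon$.

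(b) Lemma 1 gives $V_\tau\le Ce^2$. Let $U=e+\Delta$ and $\Gamma=\int_{t''}^\tau\mathrm I(Z_v\le0)\,dv$. On $\{\tau>t''\}$ we have $Z_-\le U$ throughout $[t'',\tau]$. The drift of $Z$ is bounded by $C(1-v)^{-1/2}$, and the integral of this bound over a set of measure $\Gamma$ is at most $C\sqrt\Gamma$. Itô's formula for $Z_-^2$ therefore gives

$$\beta\Gamma\le U^2+CU\sqrt\Gamma+2\Big|\int_{t''}^\tau(Z_v)_-\,dW_v\Big|.$$

By the Burkholder–Davis–Gundy and Hölder inequalities,

$$\|\Gamma\|_p\le C_p\|U\|_{2p}^2+C_p\|U\|_{2p}\|\Gamma\|_p^{1/2}.$$

Thus $\|\Gamma\|_p\le C_p\|U\|_{2p}^2$. It remains to note that $O_\tau-O_{t'}\le c(\Gamma+\varepsilon)$. □

From now on, $B_t$ and $e_t$ refer to (7). Let $\hat\Lambda(t')$ denote the quantity in Lemma 5(b) for these thresholds. For $t\ge\sqrt\varepsilon$ we have $\varepsilon^{7/12}t^{-2/3}\le\sqrt{\varepsilon/t}$. Hence (18) gives

$$\Big\|\max_{t\ge t'}|e_t|\Big\|_p\le C_p\sqrt{\varepsilon/t'},\qquad \|\hat\Lambda(t')\|_p\le C_p\,\varepsilon/t'\qquad(t'\ge\sqrt\varepsilon). \tag{19}$$

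**Lemma 6.** *Let $t_0=0$ and $y=-\varepsilon^{-1/4}b(0,\beta)$. Then*

$$\|\Lambda_{\hat\tau}\|_2\le C\sqrt\varepsilon\,(1+|y|)^{-3/2}.$$

*For $y\ge1$, the stronger bound $\|\Lambda_{\hat\tau}\|_2\le C\sqrt\varepsilon\,y^{-2}$ holds.*

**Proof.** Use the time $v=t/\sqrt\varepsilon$ and write $\varepsilon^{-1/4}e_t=\zeta_t-v^{-2/3}$. By (18),

$$\Big\|\max_{t\ge v\sqrt\varepsilon}|\zeta_t|\Big\|_p\le C_pv^{-1/2}.$$

Put $G=\max_t(|\zeta_t|-\frac12v^{-2/3})_+$. Since $(x-w)_+^p\le x^{5p}w^{-4p}$ for $x\ge0$ and $w>0$, the range $2^{-i-1}\le v<2^{-i}$ contributes at most $C_p2^{-ip/6}$ to $\mathbf EG^p$. The range $v\ge1$ contributes at most $C_p$. Therefore

$$-G-\tfrac32v^{-2/3}\le\varepsilon^{-1/4}e_t\le G-\tfrac12v^{-2/3},\qquad \|G\|_p\le C_p. \tag{20}$$

In particular, $\Lambda_{\hat\tau}\le C\sqrt\varepsilon(1+G^2)+\hat\Lambda(\sqrt\varepsilon)$. So $\|\Lambda_{\hat\tau}\|_p\le C_p\sqrt\varepsilon$, which covers bounded $y$.

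Note that $Z_0=\varepsilon^{1/4}y$ and $y^2\le C\varepsilon^{-1/2}$. Put

$$\omega(v)=\varepsilon^{-1/4}\max_{t\le v\sqrt\varepsilon}|Z_t-Z_0|,\qquad F_v=\{G+\omega(v)\ge|y|/2\}.$$

Then $\|\omega(v)\|_p\le C_p\sqrt v$. Hence $\mathbf P(F_v)^{1/4}\le C(v/y^2)^2$ for $v\ge1$.

Let $y\ge1$. Outside $F_v$, neither the boundary nor a threshold is reached by time $v\sqrt\varepsilon$, so $\Lambda_{\hat\tau}=\hat\Lambda(v\sqrt\varepsilon)$. Let $2^k$ be the largest power of two not exceeding $\min(y^2,\varepsilon^{-1/2})$. Split the probability space by the increasing events $F_1,F_2,F_4,\dots,F_{2^k}$. Hölder's inequality and (19) give

$$\varepsilon^{-1/2}\|\Lambda_{\hat\tau}\|_2\le Cy^{-4}+C\sum_{0\le i<k}2^{-i}(2^{i+1}/y^2)^2+C2^{-k}\le Cy^{-2}.$$

Let $y\le-4$ and $v_0=(4/|y|)^{3/2}$. By (20), outside $F_3$ the rule stops no later than $v_0\sqrt\varepsilon+2\varepsilon$, and $Z_{\hat\tau}<0$. There

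$$\Lambda_{\hat\tau}\le c(v_0\sqrt\varepsilon+2\varepsilon)\le C\sqrt\varepsilon\,|y|^{-3/2}.$$

The event $F_3$ contributes at most $C\sqrt\varepsilon\,y^{-4}$ to the norm. □

**Remark 2.** By (15), (19) and Lemma 6, we have $0\le r_K-r_\infty\le CK^{-1/2}$ for every prior (2) and every $t_0$, with no condition on $b$.

## 3. Passing to the Limit. The Regular Case

**Proof of Theorem 1.** By (19) if $t_0>0$, and by Lemma 6 if $t_0=0$,

$$\|\Lambda_{\hat\tau}\|_2\le C\varepsilon. \tag{21}$$

In view of (15), it suffices to consider families of rules $\tau=\tau_\varepsilon$ with $\mathbf E\Lambda_\tau\le C\varepsilon$.

For fixed $(\alpha,\beta)$, the process $Z$ on $[0,1-\delta]$ is a Brownian motion with bounded deterministic drift. By Girsanov's theorem, the law of $\theta$ on $(t_0,1)$ is equivalent to Lebesgue measure. For the same reason, $Z$ takes negative values immediately after a first passage to zero that occurs before time $1$.

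*Step 1. Localization.* Let $Q$ be a finite union of closed rectangles in the open set

$$(t_0,1)\times\{\beta\in(\beta_0,1):f(\beta)>0\}.$$

Fix $t'>t_0$ smaller than all time coordinates in $Q$. Fix also large numbers $L$ and $n$, with $n$ an integer. Constants in Steps 1–3 may depend on $Q$. We call a quantity *negligible* if its absolute value tends to zero when we take upper limits as $\varepsilon\to0$, then $n\to\infty$, then $L\to\infty$. An event is negligible if its probability is.

Let $\sigma$ be the rule of Lemma 5 started at $t'$ with thresholds $B_t+L\sqrt\varepsilon$. Put

$$\sigma'=\sigma+n\varepsilon,\qquad s=s_\sigma,\qquad z=\frac{X_\sigma-b(\sigma,s)}{\sqrt{\varepsilon s}},$$

$$\mathcal A=\{\tau>\sigma,\ (\sigma,s)\in Q,\ L/2\le z\le2L/\sqrt{\beta_0}\}\in\mathcal F_\sigma.$$

We claim that the following events are negligible:

$$\mathcal A\,\triangle\,\{(\theta,\beta)\in Q\},\qquad \mathcal A\cap\{\theta\le\sigma\},\qquad \mathcal A\cap\{\tau>\sigma'\}. \tag{22}$$

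Let $\theta'=\inf\{t\ge t':Z_t\le0\}\wedge1$. By (18) and (19), $(\sigma,s)\to(\theta',\beta)$ in probability. On $\{\theta<t'\}$ we have $O_{t'}>0$ almost surely, while $\mathbf EO_\tau\to0$. So $\mathbf P(\theta<t'\le\tau)\to0$. Consequently, on $\mathcal A$ we have $\theta'=\theta$ and $(\theta,\beta)\in Q$, apart from probability $o(1)$.

Conversely, suppose that $(\theta,\beta)\in Q$. The boundary of $Q$ has probability zero. So, apart from probability $o(1)$, we have $(\sigma,s)\in Q$ and $t''<\sigma<1$, where $t''$ is the first grid point not less than $t'$. With $e=\max_{t\ge t'}|e_t|$, Lemma 5(a) gives

$$L\sqrt\varepsilon-e-\Delta\le\min_{[t'',\sigma]}Z\le Z_\sigma\le L\sqrt\varepsilon+e.$$

The mean of $e+\Delta+|b(\sigma,s)-b(\sigma,\beta)|$ is at most $C\sqrt\varepsilon$, uniformly in $L$. Also, the minimum of $Z$ on $[t_0,t'']$ has a positive limit. Thus, apart from probability $C/L+o(1)$, the value $z$ lies in the required interval, $Z_\sigma\le2L\sqrt\varepsilon$, and $Z\ge L\sqrt\varepsilon/2$ on $[t_0,\sigma]$.

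If in addition $\tau\le\sigma$, then $V_\tau\ge L^2\varepsilon/C$ by (12). By Markov's inequality this has probability at most $C/L^2$. So the first two events in (22) are negligible.

For the third event, we may assume that $Z_\sigma\le2L\sqrt\varepsilon$. On $\mathcal A$, for small $\varepsilon$ and $v\le n$,

$$Z_{\sigma+\varepsilon v}\le\sqrt\varepsilon\,\big(2L+1+\sqrt\beta\,\widetilde W_v\big),$$

where $\widetilde W$ is a Wiener process. On the stopping region at these times, $|\mu|\ge a\ge1/C$. Hence $CO_{\sigma'}/\varepsilon$ is at least the time in $[0,n]$ that $\widetilde W$ spends below $-(2L+1)/\sqrt{\beta_0}$. This time tends to infinity in probability as $n\to\infty$. Since $\mathbf EO_\tau\le C\varepsilon$, the third event is negligible.

*Step 2. Reduction to a random walk.* Define

$$J=\mathbf E\big[V_\tau\,\mathrm I(\tau\le\sigma')+O_{\tau\wedge\sigma'}-O_\sigma;\ \mathcal A\big]\le\mathbf E\Lambda_\tau. \tag{23}$$

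By Lemma 2,

$$J=\mathbf E\Big[V_\sigma-\int_\sigma^{\tau\wedge\sigma'}\mu_v\,dv-V_{\sigma'}\,\mathrm I(\tau>\sigma');\ \mathcal A\Big]. \tag{24}$$

On $\mathcal A$, write $Z_\sigma/\sqrt{\varepsilon s}=y+\eta$, where $y$ is the conditional mean given $\mathcal F_\sigma$. Let $\Sigma$ be the conditional variance of $\eta$. With $\xi=(\beta-s)/\sqrt\varepsilon$,

$$y+\eta-z=\frac{b(\sigma,s)-b(\sigma,s+\sqrt\varepsilon\,\xi)}{\sqrt{\varepsilon s}}.$$

The right side is bounded in absolute value by $C|\xi|$. Lemma 4 applies on each event $\{\sigma=t\}$. So for small $\varepsilon$, the difference $y-z$ and each conditional moment of $\eta$ are bounded independently of $L$.

Almost surely on $\{t_0<\theta<1\}$, the point $(\theta,\beta)$ has the differentiability property of Lemma 1(a). Lemma 4 and dominated convergence therefore give, in probability on $\mathcal A$,

$$y-z\to0,\qquad \Sigma\to\frac{2\beta\,(\partial_\beta b(\theta,\beta))^2}{\theta}. \tag{25}$$

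Put $T=(\tau-\sigma)/\varepsilon$ and $S_j=(X_{\sigma+j\varepsilon}-X_\sigma)/\sqrt{\varepsilon s}$. Near $Q$ the functions $a$ and $b$ are Lipschitz in time, and they are Lipschitz in $\beta\in[\beta_0,1]$. Also $\mu_v=-a(v,\beta)+O(|Z_v|)$. Substituting this and (12) into (24), we obtain for fixed $L$ and $n$

$$J/\varepsilon=\mathbf E[a(\sigma,s)\,\Psi;\ \mathcal A]+o(1),$$

$$\Psi=\mathbf E\big[(y+\eta)_+^2+T\wedge n-(y+\eta+S_n)_+^2\,\mathrm I(T>n)\ \big|\ \mathcal F_\sigma\big]. \tag{26}$$

Given $\mathcal F_\sigma$, $\alpha$ and $\beta$, the increments of $S$ are independent and normal, with mean $\alpha\sqrt{\varepsilon/s}$ and variance $\beta/s$. The first $n$ of them are within $C_n\sqrt\varepsilon(1+|\xi|)$ in total variation of standard normal increments. The decisions of $\tau$ are nonanticipating functions of $\mathcal F_\sigma$ and these increments. The integrand in (26) has a bounded second moment under both laws. Thus, with an error $o(1)$, we may treat $S$ in (26) as a standard Gaussian walk independent of $\eta$, and $T$ as its stopping time.

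*Step 3. Lower bound.* The function $x_+^2$ is convex and has a $2$-Lipschitz derivative. Averaging over $\eta$ and using Lemma 3 gives

$$q(x)\le\mathbf E(x+\eta)_+^2\le x_+^2+\Sigma\le q(x)+C. \tag{27}$$

Since $y\ge L/2-C$, we also have $\mathbf E(y+\eta)_-^2\le\mathbf E\eta^4/y^2\le C/L^2$. By (17), (26) and (27),

$$\Psi\ge y^2-q(y)+\Sigma-CL^{-2}-C\,\mathbf P(T>n\,|\,\mathcal F_\sigma)-o(1).$$

Now use (22), (23), (25) and the limit $y^2-q(y)\to1/4$. We get

$$\liminf_{\varepsilon\to0}\frac{\mathbf E\Lambda_\tau}{\varepsilon}\ge A(Q):=\mathbf E\Big[a(\theta,\beta)\Big(\frac14+\frac{2\beta(\partial_\beta b(\theta,\beta))^2}{\theta}\Big);\ (\theta,\beta)\in Q\Big].$$

As $Q$ exhausts the open set, $A(Q)$ increases to $A_1+A_2$. This proves the lower bound. Together with (21), it also shows that $A_1+A_2<\infty$.

*Step 4. Upper bound.* Let $\tau=\hat\tau$. By (6), $s_{\sigma+j\varepsilon}-s=O_{\mathbf P}(\varepsilon)$ on $\mathcal A$ for $j\le n$. Hence, for $1\le j\le n$, the condition $X_{\sigma+j\varepsilon}\le B_{\sigma+j\varepsilon}$ reads

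$$y+S_j\le\gamma+o_{\mathbf P}(1).$$

The variables $S_j$ have bounded conditional densities, and $y>\gamma$ for large $L$. So we may replace $T$ by $T_y$ in (26), with an error that tends to zero in mean. The first inequality in (27) and the equality in (17) then give $\Psi\le y^2-q(y)+\Sigma$. Thus $J/\varepsilon$ is at most $A(Q)$ plus a negligible quantity.

On $\mathcal B=\mathcal A\cap\{\theta>\sigma,\ \hat\tau\le\sigma'\}$, the integrand in (23) equals $\Lambda_{\hat\tau}$. By (21) and the Cauchy–Schwarz inequality,

$$\mathbf E\Lambda_{\hat\tau}\le J+C\varepsilon\,\mathbf P(\Lambda_{\hat\tau}>0,\ \mathcal B^c)^{1/2}, \tag{28}$$

where $C$ does not depend on $Q$.

The event $\{\theta=t_0\}$ is possible only if $t_0>0$. On it $Z_{t_0}<0$ almost surely, so $\hat\tau=t_0$ apart from probability $o(1)$. On $\{\theta=1\}$ the minimum of $Z$ over $[t_0,1]$ is almost surely positive, so by (19) or (20) we have $\hat\tau=1$ apart from probability $o(1)$. In both cases $\Lambda_{\hat\tau}=0$.

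By (22), the probability in (28) is therefore at most $\mathbf P(t_0<\theta<1,\ (\theta,\beta)\notin Q)$ plus a negligible quantity. Enlarging $Q$ gives $\limsup\mathbf E\Lambda_{\hat\tau}/\varepsilon\le A_1+A_2$. This proves the first formula in (8) and the assertion about $\hat\tau$.

If $\beta$ is known, the same proof applies with $s_t\equiv\beta$ and $\eta=0$. This gives the second formula in (8).

*Step 5. Positivity.* Since $a>0$, we have $A_1>0$. Suppose that $A_2=0$, and take an interval $I$ on which $f>0$. The law of $(\theta,\beta)$ on $(t_0,1)\times I$ is equivalent to Lebesgue measure, so $\partial_\beta b=0$ almost everywhere on this set. Being locally Lipschitz, $b$ does not depend on $\beta$ there. This contradicts Lemma 1(b). □

## 4. Passing to the Limit. The Critical Case

By time $t$ the income has moved by an amount of order $\sqrt t$, while the error of the variance estimate has order $\sqrt{\varepsilon/t}$. These are comparable when $t\asymp\sqrt\varepsilon$. We show that the main loss arises at such times, from variances within order $\varepsilon^{1/4}$ of the points $\beta_j$.

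Under the assumptions of Theorem 2, put

$$\ell_j=|d_j|\sqrt{2\beta_j\varepsilon},\qquad \beta_j(h)=\beta_j-\frac{h\sqrt{\beta_j\ell_j}}{d_j},\qquad I_j(n)=\{\beta_j(h):|h|\le n\}.$$

Let $\bar t_j$ be the grid point nearest to $n^2\ell_j$. Define the truncated loss

$$\Lambda^j_\tau=V_\tau\,\mathrm I(\tau\le\bar t_j)+O_{\tau\wedge\bar t_j}\le\Lambda_\tau.$$

**Lemma 7.** *For fixed $n$,*

$$\inf_\tau\mathbf E[\Lambda^j_\tau;\ \beta\in I_j(n)]=(c_j\kappa_n+o(1))\,\varepsilon^{3/4}.$$

**Proof.** Write $\ell=\ell_j$ and $\bar t=\bar t_j$. By Lemma 2,

$$\mathbf E(\Lambda^j_\tau\,|\,\beta)=V_0-\mathbf E\Big(\int_0^{\tau\wedge\bar t}\mu_v\,dv+V_{\bar t}\,\mathrm I(\tau>\bar t)\ \Big|\ \beta\Big). \tag{29}$$

For $\beta=\beta_j(h)$, $|h|\le n$ and $t\le\bar t$, we have $-b(t,\beta)=(h+o(1))\sqrt{\beta_j\ell}$. By (12), uniformly in $\tau$ and $h$, the right side of (29) equals

$$\ell\,a(0,\beta_j)\Big\{h_+^2+\mathbf E\Big[\frac{\tau\wedge\bar t}{\ell}-\Big(h+\frac{X_{\bar t}}{\sqrt{\beta_j\ell}}\Big)_+^2\mathrm I(\tau>\bar t)\ \Big|\ \beta\Big]+o(1)\Big\}. \tag{30}$$

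By Itô's formula, the expectation in (10) equals

$$h_+^2+\mathbf E_h\big[T\wedge n^2-(h+W_{n^2})_+^2\,\mathrm I(T>n^2)\big]. \tag{31}$$

Also $\ell\,a(0,\beta_j)f(\beta)\,|d\beta|=(c_j+o(1))\varepsilon^{3/4}dh$. It remains to show that the infimum of the integral over $h$ of the braces in (30) tends to the infimum of the integral of (31).

Divide $[0,\bar t]$ into $k$ blocks whose numbers of batches differ by at most one. Divide $[0,n^2]$ into $k$ equal blocks. Postpone every stop within a block to the end of that block. The indicators in (30) and (31) do not change, so both normalized losses change by at most $n^2/k+o(1)$. It is thus enough to prove convergence for rules that stop only at the ends of blocks, with $k$ fixed.

A block of $k'$ batches has two independent sufficient statistics. These are the sum $X'$, which is normal with mean $\alpha k'\varepsilon$ and variance $\beta k'\varepsilon$, and the centered sum of squares $S'\sim\beta\varepsilon\chi^2_{k'-1}$. Given these statistics, the block can be simulated without knowing the parameter. So it suffices to consider randomized rules based on them.

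Here $k'\to\infty$ and $k'\varepsilon/\ell\to n^2/k$. Consider the pair

$$\Big(\frac{X'}{\sqrt{\beta_j\ell}},\ -\frac{d_j(S'-\beta_jk'\varepsilon)}{\ell\sqrt{\beta_j\ell}}\Big).$$

Its means tend to $0$ and $hn^2/k$. By the choice of $\ell$, both variances tend to $n^2/k$. By Stirling's formula and Scheffé's lemma, standardized chi-squared laws converge in total variation to the normal law. Hence the pair converges in total variation to the increment of $(W,Y)$ over the block, uniformly in $|\alpha|\le c$ and $|h|\le n$. These increments are sufficient for $h$ in the blocks of the limiting problem.

The blocks are independent, and the integrands in (30) and (31) have bounded second moments. So the expected losses converge uniformly over all randomized rules based on the block statistics. Their infima therefore converge. Finally, let $k\to\infty$. □

**Proof of Theorem 2.** For small $\varepsilon$ the intervals $I_j(n)$ are disjoint. By (15) and Lemma 7, letting $n\to\infty$,

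$$\liminf_{\varepsilon\to0}\varepsilon^{-3/4}(r_K-r_\infty)\ge\kappa\sum_jc_j. \tag{32}$$

By the assumptions, $|b(0,\beta)|$ is bounded above and below by positive multiples of $\min_j|\beta-\beta_j|$. Integrating the bound of Lemma 6 gives $\mathbf E\Lambda_{\hat\tau}\le C\varepsilon^{3/4}$. The boundary does not depend on $f$, so we may apply this bound and (32) with uniform $f$. It follows that $\kappa<\infty$.

To prove that $\kappa>0$, take $n=1$ in (10) and consider the event

$$\Big\{\max_{v\le1}|W_v|\le1/4,\ |Y_1|\le1\Big\}.$$

It has positive probability for $h=0$. On it the likelihood ratio $e^{hY_1-h^2/2}$ is at least $e^{-3/2}$ for $|h|\le1$. If $T\le1$ on this event, the loss is at least $1/16$ for all $h\in[1/2,1]$. If $T>1$, it equals $1$ for all $h\in[-1,-1/2]$. Hence $\kappa\ge\kappa_1>0$.

We now construct rules that match (32). Fix a large $n$, and let $\tau_j$ attain the infimum in Lemma 7 up to $o(\varepsilon^{3/4})$. Let $t'$ be the last grid point not exceeding $n^{-3/2}\sqrt\varepsilon$. Then $t'<\sqrt\varepsilon\le\bar t_j$. Define the disjoint events

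$$\mathcal H_j=\{\hat\tau>t',\ s_{t'}\in I_j(n/2)\}\in\mathcal F_{t'}.$$

Outside their union, put $\tau=\hat\tau$. On $\mathcal H_j$, stop at $\tau_j\vee t'$ if this is at most $\bar t_j$. Otherwise use the thresholds (7) starting from $\bar t_j+\varepsilon$. Then on $\mathcal H_j$

$$\Lambda_\tau\le\Lambda^j_{\tau_j\vee t'}+c\varepsilon+\hat\Lambda(\bar t_j+\varepsilon). \tag{33}$$

In the following estimates, $C$ does not depend on $n$, and $\varepsilon$ is small enough depending on $n$. By (18),

$$\|s_{t'}-\beta\|_p\le C_p\,n^{3/4}\varepsilon^{1/4}. \tag{34}$$

*The loss outside the events $\mathcal H_j$.* By Lemma 6, variances outside $\bigcup_jI_j(\sqrt n)$ contribute at most

$$C\varepsilon^{3/4}\int_{\sqrt n}^\infty h^{-3/2}dh\le Cn^{-1/4}\varepsilon^{3/4}.$$

Let $\beta\in I_j(\sqrt n)$. By (20), the event $\{\hat\tau\le t'\}$ implies $G+\omega(1)\ge n/2-C\sqrt n$. Together with (34), this gives $\mathbf P(\mathcal H_j^c\,|\,\alpha,\beta)\le C/n$. By Lemma 6 and the Cauchy–Schwarz inequality, these variances contribute at most $Cn^{-1/2}\varepsilon^{3/4}$.

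*The loss on $\mathcal H_j$ for $\beta\in I_j(n)$.* The terms in (33) are nonnegative, so we may drop the indicator of $\mathcal H_j$. By (29), replacing $\tau_j$ by $\tau_j\vee t'$ increases the conditional mean of $\Lambda^j$ by at most $ct'$. By (19), the last term in (33) has mean at most $C\sqrt\varepsilon/n^2$. The interval $I_j(n)$ has length at most $Cn\varepsilon^{1/4}$. So the contribution is at most

$$\big(c_j\kappa_n+Cn^{-1/2}+o(1)\big)\varepsilon^{3/4}.$$

*The loss on $\mathcal H_j$ for $\beta=\beta_j(h)$ with $|h|>n$.* By (34),

$$\mathbf P(\mathcal H_j\,|\,\alpha,\beta)\le C(n^{3/4}/|h|)^{32}\le Ch^{-8}.$$

For any rule, $\Lambda^j\le C\max_{t\le\bar t_j}Z_t^2+c\bar t_j$. Hence the right side of (33) has $L^2$-norm at most $C\sqrt\varepsilon(h^2+n^2)\le C\sqrt\varepsilon\,h^2$. The contribution is at most

$$C\varepsilon^{3/4}\int_n^\infty h^{-2}dh=C\varepsilon^{3/4}/n.$$

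Adding the three estimates gives

$$\limsup_{\varepsilon\to0}\varepsilon^{-3/4}(r_K-r_\infty)\le\kappa_n\sum_jc_j+Cn^{-1/4}.$$

Letting $n\to\infty$ proves (11).

Finally, if $\beta$ is known, apply Lemma 5(b) with $t'=0$ and thresholds $b(t,\beta)$. Then $e=0$, and (15) gives $0\le r_K^0-r_\infty\le C\varepsilon$. □

## Conclusion

The estimation of the variance leaves no trace in the limiting equation of [1], but it appears in the next term of the risk. In the regular case its cost is asymptotically $A_2/K$ and never vanishes. By (9), this cost is the mean of a product of three factors: the coefficient $a/\beta$ in the quadratic expansion (12) of the value, the squared sensitivity $(\partial_\beta b)^2$ of the boundary, and the variance $2\beta^2/(K\theta)$ of the estimate at the moment of switching. In the critical case the cost has order $K^{-3/4}$ and dominates the cost of batching.

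We do not know a closed form for $\kappa$. The corresponding expansion of the minimax risk is not treated here.
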